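# The Exact Error Rate of the Higher-Order Infinitesimal Jackknife in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order infinitesimal jackknife (HOIJ) avoids the refits of cross validation and the bootstrap by expanding an estimator in its data weights. Giordano, Jordan and Broderick bounded the error at order $k$ by $O(\delta^{k+1})$, where the complexity $\delta$ and the implied constant both deteriorate rapidly with the dimension $D$. We determine the worst-case order of this error, as a function of the weight vector, for smooth estimating equations with $N$ i.i.d. observations and $D\le N^{1-\epsilon}$. The rate is $D^{k+1/2}/N^{k+1}$ for leave-one-out weights, and $(D/N)^{(k+1)/2}$ for the bootstrap and for rescaled cross validation with a fixed number of folds. The upper bound has no logarithmic factors and requires neither convexity nor a generalized linear model. A single model gives a matching lower bound for all weight vectors. Under our moment assumptions, the range of dimensions cannot be enlarged.

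## 1 Introduction

Cross validation (CV) and the bootstrap measure the reliability of a fitted model by fitting it again to reweighted data. When one fit is expensive, hundreds may be out of reach. The HOIJ replaces each refit by a Taylor polynomial in the weights, and all of these polynomials can be evaluated from one fit and one matrix factorization. The savings matter most when there are many parameters, so we need to know how the accuracy depends on their number.

Theorem 1 of Giordano, Jordan and Broderick [1] bounds the error at order $k$ by $O(\delta^{k+1})$. Here $\delta$ measures, in Frobenius norm, how much reweighting changes the estimating equation and its first $k+1$ derivatives. For leave-one-out CV in logistic regression with Gaussian covariates, $\delta$ is at least of order $D^{(k+2)/2}/N$. That theorem therefore needs $D=o(N^{2/(k+2)})$, a range that shrinks as the order increases. Its authors leave the dimension dependence, the bootstrap and multi-fold CV as open directions.

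We address all three. Let $\Delta w$ be the change in the weights, and suppose for now that the regularization term of the equation vanishes at the population solution. We show that the worst-case error has order

$$
\frac{\sqrt D\,\|\Delta w\|_2}{N}\left(\frac{\sqrt D\,\|\Delta w\|_2+|\sum_n\Delta w_n|}{N}\right)^{k}
+\frac{D^{k+1/2}\,\|\Delta w\|_{2k+2}^{k+1}}{N^{k+1}}.
$$

This holds for every $k\ge1$ and $D\le N^{1-\epsilon}$, under a smallness condition on $\Delta w$ that the usual resampling schemes satisfy. The closest sharp result that we know [2] treats $k=1$, Gaussian logistic regression and $D\ll\sqrt N$, up to logarithms.

The gain comes from using the randomness of the data. The bound of [1] is deterministic and needs only $k+1$ derivatives. We assume i.i.d. observations, weights chosen independently of them, and more smoothness. The approximation itself is unchanged.

## 2 Setup and notation

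As in [1], the estimator is a root of

$$
G(\theta,w):=\frac1N\Big(g_0(\theta)+\sum_{n=1}^N w_n g_n(\theta)\Big),\qquad \theta,\ g_n(\theta)\in\mathbb R^D .
$$

The term $g_0$ is a deterministic regularizer, and $g_n=g(\cdot,Z_n)$ depends on the $n$-th observation. We write $d^jf(\theta)v_1\cdots v_j$ for a $j$-th directional derivative in $\theta$, and $H:=d^1G$.

The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $\|X\|_{L^p}:=(\mathbb E\|X\|^p)^{1/p}$. For a $j$-linear map $T$, the norm $\|T\|_{op}$ is the supremum of $\|Tv_1\cdots v_j\|$ over unit vectors.

Put $\Delta w:=w-1_N$ and $w(t):=1_N+t\Delta w$. A *regular path* is a smooth map $\theta:[0,1]\to\mathbb R^D$ along which $G(\theta(t),w(t))=0$ and $H(\theta(t),w(t))$ is invertible. By the implicit function theorem, it is determined by its starting point.

**Definition 1.** Given a regular path, the original fit is $\hat\theta:=\theta(0)$ and the refit is $\hat\theta(w):=\theta(1)$. The HOIJ and its error are

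$$
\hat\theta^{\mathrm{IJ}}_k(w):=\sum_{m=0}^k\frac{\theta^{(m)}(0)}{m!},\qquad
\mathrm{err}_k(w):=\big\|\hat\theta^{\mathrm{IJ}}_k(w)-\hat\theta(w)\big\| .
$$

Let $\theta^*$ solve the population equation $\mathbb EG(\theta^*,1_N)=0$. The following quantities take the place of $\delta$.

**Definition 2.** Set

$$
\mu:=\sqrt{\frac DN},\qquad h_n:=\frac{D|\Delta w_n|}{N},\qquad \nu:=\frac1N\sum_n\Delta w_n,\qquad \gamma:=\frac{\|g_0(\theta^*)\|}{N}.
$$

For $m\ge1$, set

$$
\Lambda_m:=\Big(\frac1D\sum_n h_n^{2m}\Big)^{1/2},\qquad \sigma:=\Lambda_1+\gamma|\nu|,\qquad \tau:=\sigma+|\nu|,\qquad
R_m:=\max\{\sigma\tau^{m-1},\Lambda_m\}.
$$

The error will have order $R_{k+1}$. One can read $\sigma$ as the distance by which the estimator moves, $\nu$ as the relative change in total weight, and $h_n$ as a weighted leverage. The rate then has three sources: curvature contributes $\sigma^{k+1}$, total weight contributes $\sigma|\nu|^k$, and leverage contributes $\Lambda_{k+1}$.

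## 3 Expanding around the population solution

Replacing Frobenius norms by operator norms in [1] would not give this rate. In a nonlinear regression with Gaussian covariates, one observation contributes order $D^{(j+1)/2}/N$ to $\|d^jG\|_{op}$. Multiplying by the $j$-th power of a displacement of size $\mu$ gives a bound that increases with $j$ once $D\gg\sqrt N$.

These large values occur in directions aligned with individual observations. We will show that the directions in the Taylor series are almost independent of each observation. To do so, we expand at $\theta^*$, where the derivative arrays are independent across observations. The calculations in this section are formal, and Section 4 justifies their use.

Translate $\theta$, and multiply $g_0,\dots,g_N$ by the inverse of $\mathbb EH(\theta^*,1_N)$. This leaves the error unchanged and gives

$$
\theta^*=0,\qquad \mathbb EH(0,1_N)=I. \tag{1}
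$$

We keep the original value of $\gamma$. Define $\bar T_j:=\mathbb E\,d^jg_1(0)$, $T_{n,j}:=d^jg_n(0)-\bar T_j$, and

$$
L_j:=\bar T_j+\frac{d^jg_0(0)}N,\qquad F_j:=\frac1N\sum_nT_{n,j},\qquad V_j:=\frac1N\sum_n\Delta w_nT_{n,j}.
$$

Then $d^jG(0,w(t))=L_j+F_j+tV_j+t\nu\bar T_j$, with $L_0=0$ and $L_1=I$.

Mark the sampling noise $F_j$ by a second variable $s$. Let $c(s,t)=\sum_{l+m\ge1}c_{l,m}s^lt^m$ be the formal power series solving

$$
\sum_{j\ge0}\frac1{j!}\big(L_j+sF_j+tV_j+t\nu\bar T_j\big)\,c(s,t)^j=0, \tag{2}
$$

where $c^j$ denotes $j$ equal arguments. Comparing coefficients expresses $c_{l,m}$ as a finite linear combination, with universal coefficients, of terms $\mathcal T c_{l_1,m_1}\cdots c_{l_j,m_j}$ in which

$$
\Big(\sum_r l_r,\sum_r m_r\Big)=
\begin{cases}
(l,m)&\text{if }\mathcal T=L_j\text{ and }j\ge2,\\
(l-1,m)&\text{if }\mathcal T=F_j,\\
(l,m-1)&\text{if }\mathcal T=V_j\text{ or }\nu\bar T_j .
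\end{cases} \tag{3}
$$

Every argument has degree $l_r+m_r<l+m$, so this is a recursion. We never need the series to converge. We use only its truncation at a large fixed degree $M$:

$$
P(t):=\sum_{1\le l+m\le M}c_{l,m}t^m .
$$

Note that $P(0)$ does not depend on $w$.

## 4 Assumptions and formal results

### 4.1 Assumptions

**Assumption 1.** The $Z_n$ are i.i.d., and $g_0,\dots,g_N$ are infinitely differentiable on $\{\theta:\|\theta-\theta^*\|<3\}$.

**Assumption 2.** We have $\mathbb EG(\theta^*,1_N)=0$ and $\|(\mathbb EH(\theta^*,1_N))^{-1}\|_{op}\le C_{op}$.

Only one population Jacobian is assumed invertible. It need not be symmetric or positive definite.

**Assumption 3.** For all $j\ge0$ and $p\ge1$ there is a constant $K_{j,p}$ with the following property. For $f=g_1$ and $f=g_0/N$, all deterministic unit vectors $u,v_1,\dots,v_j$, and all $\theta$ with $\|\theta-\theta^*\|\le1$,

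$$
\Big\|\sup_{\|\theta'-\theta\|\le D^{-1/2}}\big|u^\top d^jf(\theta')v_1\cdots v_j\big|\Big\|_{L^p}\le K_{j,p}.
$$

The directions here are fixed, and the supremum is over a small ball. This allows the constants to be independent of $D$.

For example, let $g_n(\theta)=z_n\varphi(x_n^\top\theta,y_n)$. Suppose that $x_n$ and $z_n$ have bounded sub-Gaussian norms, that $\|\theta^*\|$ and each moment of $y_n$ are bounded, and that $|\partial_a^j\varphi(a,y)|\le C_j(1+|y|)e^{C_j|a|}$. Within the ball, $x_n^\top\theta$ changes by at most $\|x_n\|/\sqrt D$, which has bounded sub-Gaussian norm. Hölder's inequality then gives the required bound. This covers least squares, logistic, Poisson and instrumental variable equations.

By Minkowski's inequality, $g_n$ may also be an average of arbitrarily many dependent terms of this form, as with clustered data. In that case $d^1g_n$ can have full rank.

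**Condition 1.** For a fixed $\epsilon\in(0,1/2]$,

$$
D\le N^{1-\epsilon}\qquad\text{and}\qquad \eta:=\tau+\max_nh_n\le N^{-\epsilon}.
$$

We write $a\lesssim b$ for $a\le Cb$. The constant may depend on $C_{op}$, finitely many $K_{j,p}$, $\epsilon$, and the orders of the moments, derivatives, differences and expansions involved. It never depends on $N$, $D$ or $w$. An event is *overwhelming* if its complement has probability $\lesssim N^{-p}$ for every $p$.

The normalization (1) multiplies the constants $K_{j,p}$ by at most $C_{op}$. After it, $\|L_j\|_{op}+\|\bar T_j\|_{op}\lesssim1$ and $\|\bar T_0\|\lesssim\gamma$.

### 4.2 Controlling the error

In Lemmas 1–4 we impose Assumptions 1–3, Condition 1, the normalization (1), and $\Delta w\ne0$.

We first quantify dependence on individual observations. Let $Z'_1,\dots,Z'_N$ be an independent copy of the sample. Let $\pi_n$ exchange $Z_n$ and $Z'_n$, and let $\mathbb E_n$ integrate out this pair. Put

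$$
\nabla_n:=\mathrm{Id}-\pi_n,\qquad Q_n:=\mathrm{Id}-\mathbb E_n .
$$

These operators commute. A set $S\subseteq[N]$ as a subscript denotes the product over $n\in S$. A random variable is *$n$-free* if it does not depend on $(Z_n,Z'_n)$.

If $W$ does not depend on $Z'_n$ for $n\in S$, then integrating these variables out of $\nabla_SW$ gives $Q_SW$. Hence

$$
\|Q_SW\|_{L^p}\le\|\nabla_SW\|_{L^p}. \tag{4}
$$

We assign observation $n$ a relative influence $\beta_n$ by

$$
f_{n,m}:=D^{-1/2}h_n(\tau+h_n)^{m-1},\qquad \beta_n:=N^{-1/2}+\sum_{m\ge1}4^{-m}\frac{f_{n,m}}{R_m},\qquad \beta_S:=\prod_{n\in S}\beta_n .
$$

Since $(\sum_nf_{n,m}^2)^{1/2}\le2^{m-1}(\Lambda_1\tau^{m-1}+\Lambda_m)\le2^mR_m$, we have

$$
\sum_n\beta_n^2\le4,\qquad f_{n,m}\le4^m\beta_nR_m. \tag{5}
$$

**Definition 3.** A *gauge* is a nonnegative function $B$ on subsets of $[N]$ that is nondecreasing under inclusion. For a random vector $X=X(Z_1,\dots,Z_N)$, write $X\prec B$ if, for all $p$ and all disjoint $S,U\subseteq[N]$,

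$$
\|\nabla_{S\cup U}X\|_{L^p}\lesssim B(U)\,D^{-|U|/2}\beta_S .
$$

The constant may depend on $|S|$ and $|U|$. Scalars are treated as constant gauges.

Thus $X\prec B$ implies $\|X\|_{L^p}\lesssim B(\emptyset)$. It also bounds the effect of resampling an observation in two ways. Placing its index in $S$ gives a square-summable factor. Placing it in $U$ gives the factor $D^{-1/2}$ that we need when $X$ is inserted into a derivative of that same observation.

Call the $j$-linear maps $T_n=T(Z_n)$ *admissible* if $\|u^\top T_nv_1\cdots v_j\|_{L^p}\lesssim1$ for all $p$ and all deterministic unit vectors. The arrays $T_{n,j}$ are admissible and have mean zero.

**Lemma 1.** (Proof in Appendix B.) Let $X_r\prec B_r$ for $r=1,\dots,j$, and put $B:=B_1\cdots B_j$, with $B=1$ if $j=0$.

(a) If $T$ is deterministic and $\|T\|_{op}\lesssim1$, then $TX_1\cdots X_j\prec B$.

(b) Let $T_n$ be admissible with mean zero. Suppose that a deterministic $b\in\mathbb R^N$ and a gauge $B'$ satisfy

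$$
\begin{aligned}
\sqrt D\,|b_n|\,B(U\cup\{n\})&\lesssim\beta_nB'(U)&&\text{for }n\notin U,\\
D\,|b_n|\,B(U)&\lesssim B'(U)&&\text{for }n\in U.
\end{aligned} \tag{6}
$$

Then $\sum_nb_nT_nX_1\cdots X_j\prec B'$.

The vectors $X_r$ may depend on the entire sample, so Lemma 1 can be applied repeatedly. The gauges suited to (3) are $A_0:=1$ and

$$
A_m(U):=\max\big\{\Lambda_m,\ (\sigma+h_U)(\tau+h_U)^{m-1}\big\},\qquad m\ge1,
$$

where $h_U:=\max_{n\in U}h_n$ and $h_\emptyset:=0$. Observe that $A_m(\emptyset)=R_m$.

**Lemma 2.** (Proof in Appendix B.)

(a) For $i,m\ge0$, we have $A_iA_m\le A_{i+m}$ and $A_m\le\eta^m$. For $m\ge1$, we have $|\nu|A_m\le A_{m+1}$.

(b) If $X_r\prec B_r$ and $B_1\cdots B_j\le\lambda A_m$ for a scalar $\lambda$ and some $m\ge0$, then

$$
F_jX_1\cdots X_j\prec\mu\lambda A_m,\qquad V_jX_1\cdots X_j\prec\lambda A_{m+1}.
$$

This remains true if the $T_{n,j}$ are replaced by any admissible arrays with mean zero.

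We can now bound every coefficient of (2). Put $\zeta:=N^{-\epsilon/4}$, so that $\mu,\eta\le\zeta^2$.

**Lemma 3.** For all $l+m\ge1$, we have $c_{l,m}\prec\mu^{(l-m)_+}A_m$. In particular, $c_{l,m}\prec\zeta^{l+m}$.

*Proof.* We use induction on $l+m$. Consider a term of (3), and put $l'=\sum_r l_r$ and $m'=\sum_r m_r$. By Lemma 2(a), the gauges of its arguments have product at most $\mu^{(l'-m')_+}A_{m'}$.

Lemma 1(a) now handles the terms containing $L_j$. Lemma 2(b) handles those containing $F_j$ or $V_j$. For the terms containing $\nu\bar T_j$, apply Lemma 1(a) and distinguish three cases.

- If $m\ge2$, use $|\nu|A_{m-1}\le A_m$.
- If $m=1$ and $l\ge1$, the term is $\prec|\nu|\mu^l$. The Cauchy–Schwarz inequality gives $|\nu|\mu\le\Lambda_1\le A_1$.
- If $m=1$ and $l=0$, the term is the deterministic vector $\nu\bar T_0$. Its norm is $\lesssim\gamma|\nu|\le A_1$.

Finally, $\mu^{(l-m)_+}\eta^m\le\zeta^{2\max(l,m)}\le\zeta^{l+m}$. ∎

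The next lemma shows that $P(t)$ nearly solves the estimating equation. Its powers of $N$ are crude, but they do not depend on $M$.

**Lemma 4.** (Proof in Appendix B.) Fix $k\ge0$ and $M\ge24/\epsilon$. On an overwhelming event, $\sum_{l+m\le M}\|c_{l,m}\|\le1$ and, for all $t,t'\in[0,1]$,

$$
\|G(P(t),w(t))\|\le N^5\zeta^M,\qquad \|H(P(t),w(t))-I\|_{op}\le\tfrac14, \tag{7}
$$

$$
\|d^jG(\theta,w(t'))\|_{op}\le N^{j+5}\quad\text{if }0\le j\le k+2\text{ and }\|\theta-P(t)\|\le\tfrac12D^{-1/2}. \tag{8}
$$

Passing from $P$ to an exact path of roots gives our main result.

**Theorem 1.** (Proof in Appendix B.) Fix $k\ge0$ and $\epsilon\in(0,1/2]$, and let Assumptions 1–3 hold. There is a random vector $\hat\theta$, not depending on the weights, with the following property.

For every deterministic $w$ satisfying Condition 1, there is an overwhelming event $\mathcal E$ on which a regular path starting at $\hat\theta$ exists. For every $p\ge1$, we have $\|1_{\mathcal E}(\hat\theta-\theta^*)\|_{L^p}\lesssim\sqrt{D/N}$ and

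$$
\Big\|1_{\mathcal E}\sup_{t\in[0,1]}\|\theta^{(k+1)}(t)\|\Big\|_{L^p}\lesssim R_{k+1},
\qquad
\big\|1_{\mathcal E}\,\mathrm{err}_k(w)\big\|_{L^p}\lesssim R_{k+1}.
$$

These correspond to the two conclusions of [1, Theorem 1], with $R_{k+1}$ in place of $\delta^{k+1}$ and with constants free of the dimension. The existence of roots, which is assumed there, is part of the conclusion.

Suppose that $G(\cdot,w(t))$ is affine or is the gradient of a convex function. Its zero set is then convex, and a root with invertible Jacobian is isolated. In these cases the path consists of the only roots. In general, the theorem concerns one consistent root and its continuation.

### 4.3 Lower bounds

The rate cannot be improved at any weight vector.

**Theorem 2.** (Proof in Appendix B.) Let $k\ge1$, $D\ge k+4$, $N\ge1$ and $\gamma\in[0,1]$. There is a model with this value of $\gamma$ that satisfies Assumptions 1–3, with constants depending only on $k$, and has the following property. For every $w$ with $|\nu|\le1$, the roots are unique, they form a regular path, and

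$$
\mathbb P\big(\mathrm{err}_k(w)\ge c_kR_{k+1}\big)\ge c_k ,
$$

where $c_k>0$ depends only on $k$.

The restriction on the dimension is also necessary under our assumptions.

**Proposition 1.** Let $2\le D_N\le N$ and $\log D_N/\log N\to1$. There are models of dimension $D_N$ that satisfy Assumptions 1–3 uniformly in $N$, and in which $G(\cdot,1_N)$ has no root with probability at least $1/e$.

*Proof.* Let $x_n$ be uniform on $\{-1,1\}^D$, and let $b_n$ be an independent Bernoulli$(1/N)$ variable. Take $g_0=0$ and

$$
g_n(\theta)=\theta-b_n\Big(\frac ND\,x_nx_n^\top\theta+x_n\Big).
$$

Then $\theta^*=0$, and the population Jacobian is $(1-1/D)I$. For each $p$, the moment $\mathbb E(b_nN/D)^p=N^{-1+o(1)}$ is bounded in $N$. The projections of $x_n$ are sub-Gaussian, and $|x_n^\top(\theta'-\theta)|\le1$ when $\|\theta'-\theta\|\le D^{-1/2}$. Hence Assumption 3 holds uniformly.

With probability $(1-1/N)^{N-1}\ge1/e$, exactly one $b_n$ equals one. For that $n$, we have $x_n^\top G(\theta,1_N)=-D/N$ for every $\theta$. ∎

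### 4.4 Rates for cross validation

**Corollary 1.** Let Assumptions 1–3 hold uniformly in $N$, and let $D\le N^{1-\epsilon}$. For deletions chosen independently of the data, $\mathrm{err}_k(w)=O_p(R_{k+1})$, with the following rates.

| Weights | Order of $R_{k+1}$ |
|---|---|
| Leave one out | $\dfrac{\sqrt D}{N}\Big(\dfrac DN\Big)^k$ |
| Leave out $\kappa\le N^{1-\epsilon}$ points, with $\gamma=0$ | $\dfrac{\sqrt{\kappa D}}{N}\Big(\dfrac{\kappa+D}{N}\Big)^k$ |
| Leave out $\kappa\le N/2$ points and give the others weight $N/(N-\kappa)$ | $\dfrac{\sqrt{\kappa D}}{N}\Big(\dfrac{\sqrt{\kappa D}+D}{N}\Big)^k$ |

*Proof.* In every row, $\kappa\le\sum_n|\Delta w_n|^{2m}\le2\kappa$, with $\kappa=1$ in the first. Thus $\Lambda_m$ has order $(\sqrt{\kappa D}/N)(D/N)^{m-1}$. In the first two rows $|\nu|=\kappa/N$, and in the third $\nu=0$. Substitution gives the rates. Since $\eta\lesssim N^{-\epsilon/2}$, Theorem 1 applies for large $N$ with $\epsilon/4$ in place of $\epsilon$. ∎

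For a fixed number of folds, the last row gives $(D/N)^{(k+1)/2}$. When $g_0=0$, the rescaling in that row does not alter the refit. It only removes the contribution of $\nu$ to the error.

Because Theorem 1 controls all moments, the maximum error over polynomially many deletion sets obeys the same bounds up to a factor $N^a$, for any fixed $a>0$.

### 4.5 The bootstrap

**Corollary 2.** Let Assumptions 1–3 hold uniformly in $N$, and let $D\le N^{1-\epsilon}$. Draw $w\sim\mathrm{Multinomial}(N,N^{-1}1_N)$ independently of the data. There is an overwhelming event $\mathcal E$ such that, for every $p$,

$$
\|1_{\mathcal E}\,\mathrm{err}_k(w)\|_{L^p}\lesssim(D/N)^{(k+1)/2}.
$$

For $k\ge1$, it follows that $\sqrt N\,\mathrm{err}_k(w)\to0$ in probability if $D=o(N^{k/(k+1)})$. In the models of Theorem 2, this condition is also necessary.

*Proof.* Here $\nu=0$, and each moment of $\Delta w_n$ is bounded uniformly in $N$. Thus $\max_n|\Delta w_n|\le N^{\epsilon/8}$ on an overwhelming event. On this event, Condition 1 holds with $\epsilon/4$ for large $N$. By Jensen's inequality,

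$$
R_{k+1}\le\mu^{k+1}\Big(\frac1N\sum_n|\Delta w_n|^{2k+2}\Big)^{1/2}.
$$

Apply Theorem 1 conditionally on $w$ and integrate.

For necessity, note that $\|\Delta w\|^2/N\to1$ in probability. Hence $R_{k+1}\ge\sigma^{k+1}\ge\frac12\mu^{k+1}$ with probability tending to one, and Theorem 2 applies conditionally on $w$. ∎

Raising the order therefore widens the range of dimensions in which the HOIJ reproduces a bootstrap draw to accuracy $o_p(N^{-1/2})$. The first three thresholds are $N^{1/2}$, $N^{2/3}$ and $N^{3/4}$.

## 5 Related work

The infinitesimal jackknife is due to Jaeckel [3]. Deterministic error bounds for general estimating equations were proved at first order in [4] and at all orders in [1]. Wilson, Kasy and Mackey [5] give deterministic guarantees for approximate CV, including higher-order approximations of the objective. These results use norms of derivative arrays, which carry the dimension dependence described in Section 3.

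Rubinstein and Hopkins [2] obtain sharp rates, up to logarithms, for Gaussian logistic regression with $\kappa,D\ll\sqrt N$. For random deletions, their bound on the first-order error has order $(\kappa^{3/2}D^{1/2}+\kappa^{1/2}D^{3/2})/N^2$. They expect similar scaling for larger $\kappa$ and $D$. The second row of Corollary 1 extends this upper bound to $\kappa,D\le N^{1-\epsilon}$, to all orders and to general equations, without logarithms. They also use the factor $N/(N-\kappa)$ in a first-order approximation. We do not recover their results on adversarial deletions or their lower bounds specific to logistic regression.

When $D$ is proportional to $N$, leverage is no longer small. For generalized linear models in that regime, approximations based on a Newton step are studied in [6, 7].

Lin et al. [8] analyze the ordinary jackknife for general Z-estimators, with $D\ll N^{2/3}$ up to logarithms. Their directional tail conditions are close to Assumption 3, although they use only three derivatives. Their subject is bias correction.

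Several ingredients of our proof are known. Expansions at the population solution go back to von Mises [9]. Removing one observation to gain independence is standard in high-dimensional regression [10]. Lemma 6 below is a weighted, vector-valued form of fluctuation averaging from random matrix theory, and its proof follows the index-counting argument of Erdős, Knowles, Yau and Yin [11]. A related moment inequality underlies the stability bounds of [12]. What we add is the two-part bound of Definition 3 and its preservation under the recursion (3), which yields the exact rate for each weight vector.

## 6 Conclusion

For smooth estimating equations with $D\le N^{1-\epsilon}$, the worst-case error of the $k$-th order HOIJ has order $R_{k+1}$. This covers leave-one-out CV, multi-fold CV and the bootstrap. Our constants are not explicit, and the weights must be independent of the data. It remains to find the minimal smoothness needed, and to determine how far stronger tail assumptions extend the range of dimensions.

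## Appendix A. Supporting lemmas

The first lemma shows that an argument of $T_n$ costs a factor $\sqrt D$ only if it depends on observation $n$.

**Lemma 5.** Let $T_n$ be admissible and $j$-linear, and let $J\subseteq[j]$. Let $W_1,\dots,W_j$ be random vectors such that $W_r$ is $n$-free for $r\notin J$. With $\Pi:=\prod_r\|W_r\|_{L^{2jp}}$,

$$
\|T_nW_1\cdots W_j\|_{L^p}\lesssim D^{(|J|+1)/2}\,\Pi,\qquad
\|\mathbb E_n[T_nW_1\cdots W_j]\|_{L^p}\lesssim D^{|J|/2}\,\Pi .
$$

Under Assumption 3 and (1), the first bound also holds for

$$
\sup_{\|\theta-\vartheta\|\le D^{-1/2}}\|d^jg_n(\theta)W_1\cdots W_j\|,
$$

whenever $\vartheta$ is $n$-free and $\|\vartheta\|\le1$.

*Proof.* Take the direction of a zero vector to be $e_1$. For an $n$-free unit vector $u$, define

$$
\Phi(u)^2:=\sum(u^\top T_nv_1\cdots v_j)^2 .
$$

Here $v_r$ is the direction of $W_r$ for $r\notin J$, and the sum runs over all choices of coordinate vectors $v_r$ for $r\in J$. There are $D^{|J|}$ terms, and all the directions are $n$-free. Conditioning and Minkowski's inequality give $\|\Phi(u)^2\|_{L^p}\lesssim D^{|J|}$. By Cauchy–Schwarz,

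$$
|u^\top T_nW_1\cdots W_j|\le\Phi(u)\prod_r\|W_r\| .
$$

For the first bound, sum the squares over $u=e_1,\dots,e_D$ and apply Hölder's inequality.

For the second, let $u$ be the direction of $\mathbb E_n[T_nW_1\cdots W_j]$, which is $n$-free. The norm of this vector equals $\mathbb E_n[u^\top T_nW_1\cdots W_j]$. Jensen's and Hölder's inequalities give the bound.

For the last claim, put the supremum inside each term of $\Phi(u)^2$ and apply Assumption 3 conditionally. ∎

**Lemma 6.** Let $p$ be even, $\mathcal N\subseteq[N]$, and $\sum_n\beta_n^2\le4$. Suppose that random vectors $\xi_n$, $n\in\mathcal N$, satisfy $\mathbb E_n\xi_n=0$ and

$$
\|Q_S\xi_n\|_{L^p}\le\lambda\beta_n\beta_S\quad\text{for all }S\subseteq\mathcal N\setminus\{n\}\text{ with }|S|\le p .
$$

Then $\|\sum_{n\in\mathcal N}\xi_n\|_{L^p}\le C_p\lambda$.

*Proof.* Expand

$$
\mathbb E\Big\|\sum_n\xi_n\Big\|^p=\sum_{n_1,\dots,n_p}\mathbb E\big[\langle\xi_{n_1},\xi_{n_2}\rangle\cdots\langle\xi_{n_{p-1}},\xi_{n_p}\rangle\big].
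$$

Fix a tuple, and let $J$ be the set of indices that occur exactly once in it. Decompose each vector as

$$
\xi_{n_r}=\sum_{S_r\subseteq J\setminus\{n_r\}}Q_{S_r}\,\mathbb E_{J\setminus(S_r\cup\{n_r\})}\,\xi_{n_r}.
$$

This produces at most $2^{p^2}$ terms.

Suppose that some $n=n_r\in J$ belongs to none of $S_1,\dots,S_p$. Then $\mathbb E_n$ annihilates the $r$-th vector, and all the other vectors are $n$-free. Such a term has expectation zero.

In every remaining term, the sets $S_r$ cover $J$. By Hölder's inequality and $\beta_n\le2$, its expectation is at most $C_p\lambda^p\beta_J\prod_r\beta_{n_r}$ in absolute value.

Each distinct index has exponent between $2$ and $p$ in this product. Group the tuples by their pattern of equal indices, and use $\sum_n\beta_n^q\le2^q$ for $q\ge2$. The total is at most $C_p\lambda^p$, after enlarging $C_p$. ∎

## Appendix B. Omitted proofs

### Proof of Lemma 1

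The swaps $\pi_i$ preserve products and $L^p$ norms. If $T$ is $i$-free, telescoping gives

$$
\nabla_i(TX_1\cdots X_j)=\sum_{r=1}^jT(\pi_iX_1)\cdots(\pi_iX_{r-1})(\nabla_iX_r)X_{r+1}\cdots X_j .
$$

Fix disjoint $S$ and $U$, and suppose that $T$ is $i$-free for all $i\in S\cup U$. Iterating, we obtain

$$
\nabla_{S\cup U}(TX_1\cdots X_j)=\sum TW_1\cdots W_j. \tag{9}
$$

The sum is over partitions $S=\bigsqcup_rS_r$ and $U=\bigsqcup_rU_r$, with empty parts allowed. Each $W_r$ is the image of $\nabla_{S_r\cup U_r}X_r$ under some swaps with indices in $S\cup U$. Put

$$
\omega_r:=D^{-|U_r|/2}\beta_{S_r},\qquad \omega:=D^{-|U|/2}\beta_S=\prod_r\omega_r .
$$

Since gauges are nondecreasing, $\|W_r\|_{L^q}\lesssim B_r(U)\omega_r$ for every $q$. Hölder's inequality now proves (a).

For (b), put $Y_n:=T_nX_1\cdots X_j$, and first let $n\notin S\cup U$. Apply (4) and Definition 3, placing $n$ either in $S_r$ or in $U_r$. This gives

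$$
\|Q_nW_r\|_{L^q}\lesssim\min\{\beta_n,D^{-1/2}\}\,B_r(U\cup\{n\})\,\omega_r. \tag{10}
$$

Substitute $W_r=\mathbb E_nW_r+Q_nW_r$ in (9) and expand. Apply Lemma 5 to each term, with $J$ the set of arguments carrying $Q_n$. Each such argument costs $\sqrt D$, which is cancelled by the factor $D^{-1/2}$ in (10). Hence

$$
\|\nabla_{S\cup U}Y_n\|_{L^p}\lesssim\sqrt D\,B(U\cup\{n\})\,\omega. \tag{11}
$$

After $\mathbb E_n$ is applied, the terms with $J=\emptyset$ vanish, because $T_n$ has mean zero. In every other term, use the factor $\beta_n$ from (10) for one argument in $J$, and $D^{-1/2}$ for the rest. The second bound of Lemma 5 gives

$$
\|\mathbb E_n\nabla_{S\cup U}Y_n\|_{L^p}\lesssim\sqrt D\,\beta_nB(U\cup\{n\})\,\omega. \tag{12}
$$

It suffices to treat even $p$. We split $\sum_nb_n\nabla_{S\cup U}Y_n$ into four parts and show that each has $L^p$ norm $\lesssim B'(U)\omega$.

*Indices in $S$.* Use $\|\nabla_nW\|_{L^p}\le2\|W\|_{L^p}$, followed by (11) with $S\setminus\{n\}$ in place of $S$. The first line of (6) restores the factor $\beta_n$. There are only $|S|$ such terms.

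*Indices in $U$.* In the same way, (11) with $U\setminus\{n\}$ in place of $U$ bounds each term by a constant times $D|b_n|B(U)\omega$. The second line of (6) applies. There are only $|U|$ such terms.

*Conditional means of the other terms.* By (12), (6) and (5),

$$
\sum_{n\notin S\cup U}|b_n|\,\|\mathbb E_n\nabla_{S\cup U}Y_n\|_{L^p}\lesssim B'(U)\,\omega\sum_n\beta_n^2\le4B'(U)\,\omega .
$$

*Fluctuations of the other terms.* For $n\notin S\cup U$, let $\xi_n:=b_nQ_n\nabla_{S\cup U}Y_n$. Take $S'$ disjoint from $S\cup U\cup\{n\}$, with $|S'|\le p$. By (4), (11) and (6),

$$
\|Q_{S'}\xi_n\|_{L^p}\le2|b_n|\,\|\nabla_{S'\cup S\cup U}Y_n\|_{L^p}\lesssim B'(U)\,\omega\,\beta_n\beta_{S'} .
$$

Lemma 6 gives the required bound on $\sum_n\xi_n$. ∎

### Proof of Lemma 2

(a) Fix $U$. The sequence $(\Lambda_m)_{m\ge1}$ is log-convex by Cauchy–Schwarz. Its maximum with a geometric sequence is also log-convex. Moreover,

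$$
A_1=\sigma+h_U,\qquad A_2\ge(\tau+h_U)A_1\ge A_1^2 .
$$

Thus the ratios $A_{m+1}/A_m$ are nondecreasing for $m\ge0$. All of them are at least $\sigma+h_U$, and those with $m\ge1$ are at least $\tau+h_U$. Since $A_0=1$, this proves $A_iA_m\le A_{i+m}$, and also $|\nu|A_m\le A_{m+1}$ for $m\ge1$. The bound $A_m\le\eta^m$ follows from $\Lambda_m\le\Lambda_1(\max_nh_n)^{m-1}$.

(b) We first compare $A_m(U\cup\{n\})$ with $A_m(U)$ for $m\ge1$. If $h_n\le\sigma+h_U$, the former is at most $2^mA_m(U)$. Otherwise $h_{U\cup\{n\}}=h_n>\sigma$, and $(\sigma+h_n)(\tau+h_n)^{m-1}\le2\sqrt Df_{n,m}$. Together with (5), this gives

$$
A_m(U\cup\{n\})\lesssim A_m(U)+\sqrt D\,f_{n,m}\lesssim(1+\sqrt D\beta_n)A_m(U). \tag{13}
$$

The outer inequality is trivial for $m=0$.

For $F_j$, take $b_n=1/N$. Since $\beta_n\ge N^{-1/2}$,

$$
\frac{\sqrt D}N(1+\sqrt D\beta_n)\le2\mu\beta_n,\qquad \frac DN\le\mu .
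$$

Hence (6) holds with $B'=\mu\lambda A_m$.

For $V_j$, take $b_n=\Delta w_n/N$, so that $\sqrt D|b_n|=f_{n,1}$ and $D|b_n|=h_n$. We check (6) with $B'=\lambda A_{m+1}$. Its second line holds because $h_UA_m(U)\le A_{m+1}(U)$. For $m=0$, its first line follows from $f_{n,1}\le4\beta_n\sigma$. For $m\ge1$, (13) and (5) give

$$
\begin{aligned}
f_{n,1}A_m(U\cup\{n\})&\lesssim f_{n,1}A_m(U)+h_nf_{n,m}\\
&\le4\beta_n\sigma A_m(U)+f_{n,m+1}\lesssim\beta_nA_{m+1}(U).
\end{aligned}
$$

In both cases Lemma 1(b) applies. It uses only that the arrays are admissible and have mean zero. ∎

### Proof of Lemma 4

All sums over $(l,m)$ run over $1\le l+m\le M$.

*Step 1: derivatives near the path.* By Lemma 3 and (4),

$$
\|\mathbb E_nc_{l,m}\|_{L^p}\lesssim\zeta,\qquad \|Q_nc_{l,m}\|_{L^p}\lesssim\zeta D^{-1/2}.
$$

By Markov's inequality and a union bound, the following event $\mathcal E_0$ is overwhelming:

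$$
M\sum_{l,m}\|\mathbb E_nc_{l,m}\|\le\tfrac12\quad\text{and}\quad\sum_{l,m}\|Q_nc_{l,m}\|\le\tfrac14D^{-1/2}\qquad\text{for every }n .
$$

On this event, $\sum_{l,m}\|c_{l,m}\|\le1$.

Let $\mathcal B$ be the set of points within $\frac12D^{-1/2}$ of $\{sP(t):s,t\in[0,1]\}$. On $\mathcal E_0$, the map $(s,t)\mapsto s\,\mathbb E_nP(t)$ has norm at most $\frac12$ and is $\frac12$-Lipschitz in each variable. Evaluate it on the grid of spacing $1/(4N)$. This gives at most $25N^2$ points, all of them $n$-free. On $\mathcal E_0$, every point of $\mathcal B$ lies within

$$
\tfrac12D^{-1/2}+\tfrac14D^{-1/2}+\tfrac1{4N}\le D^{-1/2}
$$

of one of them. Replace any of these points by $0$ when its norm exceeds one. This keeps it $n$-free and changes nothing on $\mathcal E_0$.

Suppose that $X_r\prec\lambda_r$ for scalars $\lambda_r$. Write $X_r=\mathbb E_nX_r+Q_nX_r$, where $\|Q_nX_r\|_{L^q}\lesssim\lambda_rD^{-1/2}$. Apply the last part of Lemma 5 at each grid point and sum. This yields

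$$
\Big\|1_{\mathcal E_0}\sup_{\theta\in\mathcal B}\|d^jg_n(\theta)X_1\cdots X_j\|\Big\|_{L^p}\lesssim N^2\sqrt D\prod_r\lambda_r .
$$

Condition 1 gives $|w_n(t)|\le2N$. On $\mathcal E_0$, Assumption 3 also gives $\|d^jg_0/N\|_{op}\lesssim1$ throughout $\mathcal B$. Therefore

$$
\Big\|1_{\mathcal E_0}\sup_{\theta\in\mathcal B,\ t\in[0,1]}\|d^jG(\theta,w(t))X_1\cdots X_j\|\Big\|_{L^p}\lesssim N^4\prod_r\lambda_r. \tag{14}
$$

Coordinate vectors satisfy $e_i\prec1$. Sum (14) over the at most $N^j$ choices of coordinate vectors and apply Markov's inequality. This proves (8) on an overwhelming event.

*Step 2: Taylor remainders.* Let

$$
G_M(\theta,t):=\sum_{j=0}^M\frac1{j!}\,d^jG(0,w(t))\,\theta^j,\qquad \Xi(t):=d^1G_M(P(t),t)-I .
$$

Taylor's formula gives

$$
G(P(t),w(t))-G_M(P(t),t)=\int_0^1\frac{(1-s)^M}{M!}\,d^{M+1}G(sP(t),w(t))\,P(t)^{M+1}\,ds,
$$

$$
\big(H(P(t),w(t))-I-\Xi(t)\big)e_i=\int_0^1\frac{(1-s)^{M-1}}{(M-1)!}\,d^{M+1}G(sP(t),w(t))\,P(t)^Me_i\,ds .
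$$

Expand the directions $P(t)$ into their coefficients, each of which is $\prec\zeta$, and apply (14). On $\mathcal E_0$, the supremum over $t$ of the first remainder has $L^p$ norm $\lesssim N^4\zeta^{M+1}$. Summing the second over $i$ gives

$$
\Big\|1_{\mathcal E_0}\sup_t\|H(P(t),w(t))-I-\Xi(t)\|_{op}\Big\|_{L^p}\lesssim N^5\zeta^M\le N^{-1}.
$$

*Step 3: the polynomial residual.* Give $c_{l,m}$ degree $l+m$, give $L_j$ degree zero, and give $F_j$, $V_j$ and $\nu\bar T_j$ degree one. Expand $G_M(P(t),t)$ by multilinearity. Its terms of total degree at most $M$ are exactly the corresponding terms of (2) at $s=1$, so they cancel.

Apply Lemma 1(a), and Lemma 2(b) with $m=0$. Since $\mu$, $A_1$ and $|\nu|$ are at most $\zeta$, each of $F_j$, $V_j$ and $\nu\bar T_j$ gains a factor $\zeta$ on arguments with constant gauges. By Lemma 3, each of the finitely many remaining terms is therefore a power of $t$ times a vector that is $\prec\zeta^{M+1}$. Hence

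$$
\Big\|\sup_t\|G_M(P(t),t)\|\Big\|_{L^p}\lesssim\zeta^{M+1}.
$$

With Step 2 and Markov's inequality, this proves the first part of (7).

*Step 4: the Jacobian.* The matrix $\Xi(t)$ is a polynomial in $t$. Since $L_1=I$ has been subtracted, each of its terms has total degree at least one. As in Step 3, each coefficient of $\Xi$ thus maps vectors $\prec\lambda$ to vectors $\prec\zeta\lambda$, for scalar $\lambda$.

The same holds for the transposed coefficients. Indeed, transposition exchanges the output of an array with one of its inputs, which preserves admissibility, mean zero and operator norms.

It follows that every coefficient of $(\Xi(t)^\top\Xi(t))^qe_i$ is $\prec\zeta^{2q}$. Since $\|\Xi\|_{op}^{2q}\le\operatorname{tr}[(\Xi^\top\Xi)^q]$,

$$
\mathbb E\sup_t\|\Xi(t)\|_{op}^{2q}\lesssim D\zeta^{2q}\qquad\text{for every integer }q\ge1 .
$$

Thus $\sup_t\|\Xi(t)\|_{op}\le\frac18$ on an overwhelming event. With Step 2, this proves the second part of (7). ∎

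### Proof of Theorem 1

We work under (1). For $N$ below any fixed threshold we may take $\mathcal E=\emptyset$, so assume that $N$ is large.

We may also assume that $\|\Delta w\|\ge1/N$. Otherwise, write $\Delta w=\lambda\Delta w'$ with $\|\Delta w'\|=1/N$ and $0\le\lambda<1$. The direction $\Delta w'$ has $\eta\lesssim1/N$, so it satisfies Condition 1. Reparametrizing its path by $t\mapsto\lambda t$ multiplies the $(k+1)$-th derivative by $\lambda^{k+1}$, and $R_{k+1}$ scales in the same way. After this reduction,

$$
R_{k+1}\ge\sigma^{k+1}\ge N^{-2k-2}. \tag{15}
$$

Let $\mathcal E$ be the event of Lemma 4, and put $\delta_*:=N^5\zeta^M$. We will choose $M$, depending only on $k$ and $\epsilon$, so that in particular $\delta_*\le N^{-9}$. We now work on $\mathcal E$.

*Existence of the path.* Consider the closed ball of radius $N^{-8}$ about $P(t)$. By (7), and (8) with $j=2$, we have throughout this ball

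$$
\|H(\theta,w(t))-I\|_{op}\le\tfrac14+N^{-1}\le\tfrac12 .
$$

The map $\theta\mapsto\theta-G(\theta,w(t))$ is therefore a $\frac12$-contraction there. It moves the center by at most $\delta_*$, so it maps the ball into itself. Its unique fixed point $\theta(t)$ satisfies

$$
\|\theta(t)-P(t)\|\le2\delta_* .
$$

This point lies in the interior of the ball. By uniqueness and the implicit function theorem, $\theta(\cdot)$ is a regular path.

On the whole probability space, define $\hat\theta$ as the root of $G(\cdot,1_N)$ within $N^{-8}$ of $P(0)$ when there is exactly one, and as $0$ otherwise. This definition does not involve $w$, and $\hat\theta=\theta(0)$ on $\mathcal E$. Lemma 3 with $m=0$ gives $\|1_{\mathcal E}\hat\theta\|_{L^p}\lesssim\mu$.

*Comparison of derivatives.* Differentiate $G(\theta(t),w(t))=0$ a total of $q$ times, where $1\le q\le k+2$. This expresses $H\theta^{(q)}$ as a universal linear combination of the arrays

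$$
d^jG(\theta(t),w(t))\quad\text{and}\quad d^jG(\theta(t),w)-d^jG(\theta(t),1_N),\qquad j\le q,
$$

applied to derivatives of $\theta$ of lower order. We have $\|H^{-1}\|_{op}\le2$, and the arrays are bounded by (8). Induction on $q$ gives

$$
\sup_t\|\theta^{(k+2)}(t)\|\le N^a,
$$

where $a\ge1$ depends only on $k$. In particular, $a$ does not depend on $M$.

Put $\rho:=\theta-P$. Then $\sup_t\|\rho\|\le2\delta_*$ and $\sup_t\|\rho^{(k+2)}\|\lesssim N^a$. For $0<x\le1/(2k+2)$, we have the Landau–Kolmogorov type inequality

$$
\sup_t\|\rho^{(k+1)}\|\le(2/x)^{k+1}\sup_t\|\rho\|+(k+1)\,x\sup_t\|\rho^{(k+2)}\| .
$$

To see this, take the forward or backward difference quotient at $t$ of order $k+1$ and step $x$, whichever fits in $[0,1]$. Its norm is at most the first term. It is also an average of $\rho^{(k+1)}$ over points within $(k+1)x$ of $t$, which accounts for the second term.

Take $x=N^{-a-2k-2}$, and choose $M$ so large that $\delta_*\le N^{-9}x^{k+2}$. By (15),

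$$
\sup_t\|\rho^{(k+1)}(t)\|\lesssim N^{-2k-2}\le R_{k+1}.
$$

*The error bound.* The derivative $P^{(k+1)}$ involves only coefficients with $m\ge k+1$. For these, Lemma 3 gives $\|c_{l,m}\|_{L^p}\lesssim R_m$. Moreover $R_m\le R_{k+1}$, because $\tau\le1$ and $h_n\le1$.

Since $\theta^{(k+1)}=P^{(k+1)}+\rho^{(k+1)}$, the derivative bound follows. Taylor's theorem gives $\mathrm{err}_k(w)\le\sup_t\|\theta^{(k+1)}(t)\|/(k+1)!$, which completes the proof. ∎

### Proof of Theorem 2

In this proof, constants depend only on $k$. We build one component of the model for each of the three sources of error.

Let $D':=\lfloor D/(k+4)\rfloor$, which is comparable to $D$. Divide $\theta$ into blocks $\alpha,\phi,\psi,\chi_1,\dots,\chi_{k+1}\in\mathbb R^{D'}$. On any remaining coordinates, let $g_0/N$ be the identity and let $g_n=0$.

An observation consists of independent standard Gaussian vectors $x_n,y_{n,1},\dots,y_{n,k+1}\in\mathbb R^{D'}$. Put $v:=\gamma e_1/\sqrt2$, and define

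$$
\Psi(\phi):=\begin{cases}\|\phi\|^k\phi,&k\text{ even},\\ \|\phi\|^{k+1}e_1,&k\text{ odd}.\end{cases}
$$

This is a homogeneous polynomial of degree $k+1$ with $\|\Psi(\phi)\|=\|\phi\|^{k+1}$. The estimating equation is given by the following table.

| Block | $g_0/N$ | $g_n$ |
|---|---|---|
| $\alpha$ | $\alpha+v$ | $\alpha-v-x_n$ |
| $\phi$ | $\phi+v$ | $-v-x_n$ |
| $\psi$ | $\psi-\Psi(\phi)$ | $0$ |
| $\chi_1$ | $\chi_1$ | $-y_{n,1}$ |
| $\chi_{i+1}$, $1\le i\le k$ | $\chi_{i+1}$ | $-y_{n,i+1}\,y_{n,i}^\top\chi_i$ |

Here $\theta^*=0$ and $\|g_0(0)\|/N=\gamma$. The population Jacobian is diagonal, with entries $1$ and $2$. On bounded sets, the derivatives of $\Psi$ have operator norms bounded independently of $D$. Moving $\chi_i$ by $D^{-1/2}$ changes $y_{n,i}^\top\chi_i$ by at most $\|y_{n,i}\|/\sqrt D$, whose moments are bounded. Thus Assumptions 1–3 hold.

For $|\nu|\le1$, the sample Jacobian is block triangular with invertible diagonal blocks. Define

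$$
\bar x:=\frac1N\sum_nx_n,\qquad \xi:=\frac1N\sum_n\Delta w_nx_n+\nu v,\qquad \xi':=\xi-\frac\nu2\bar x .
$$

Solving block by block gives the unique root

$$
\alpha(t)=\frac{\bar x}2+\frac{t\xi'}{2+t\nu},\qquad \phi(t)=\bar x+t\xi,\qquad \psi(t)=\Psi(\bar x+t\xi),
$$

$$
\chi_1(t)=\frac1N\sum_nw_n(t)y_{n,1},\qquad \chi_{i+1}(t)=\frac1N\sum_nw_n(t)\,y_{n,i+1}y_{n,i}^\top\chi_i(t).
$$

Since $\|\nu1_N\|\le\|\Delta w\|$, we have $\|\Delta w-\frac\nu21_N\|\ge\frac12\|\Delta w\|$. Therefore

$$
\min\{\mathbb E\|\xi\|^2,\ \mathbb E\|\xi'\|^2\}\ge\frac{D'\|\Delta w\|^2}{4N^2}+\frac{\gamma^2\nu^2}2\gtrsim\sigma^2 .
$$

We now compute three Taylor remainders at $t=1$.

*Total weight.* The remainder of $\alpha$ is $\xi'(-\nu/2)^k/(2+\nu)$. Its mean square is $\gtrsim\sigma^2\nu^{2k}$.

*Curvature.* The remainder of $\psi$ is its leading coefficient $\Psi(\xi)$. By Jensen's inequality, its mean square is $\gtrsim\sigma^{2k+2}$.

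*Leverage.* The block $\chi_{k+1}(t)$ is a polynomial of degree $k+1$, so its remainder is its leading coefficient,

$$
N^{-k-1}\sum_{n_1,\dots,n_{k+1}}\Big(\prod_{i=1}^{k+1}\Delta w_{n_i}\Big)\Big(\prod_{i=1}^ky_{n_{i+1},i}^\top y_{n_i,i}\Big)y_{n_{k+1},k+1}.
$$

Given $(y_{n,k+1})_{n\le N}$, this has conditional mean $(D')^kN^{-k-1}\sum_n\Delta w_n^{k+1}y_{n,k+1}$. By Jensen's inequality, its mean square is at least

$$
(D')^{2k+1}N^{-2k-2}\sum_n\Delta w_n^{2k+2}\gtrsim\Lambda_{k+1}^2 .
$$

Adding the three contributions gives $\mathbb E\,\mathrm{err}_k(w)^2\gtrsim R_{k+1}^2$.

Finally, $Y:=\mathrm{err}_k(w)^2$ is a polynomial of degree at most $q=4k+2$ in Gaussian variables. For such a polynomial, Gaussian hypercontractivity [13, Chapter 5] gives $\|Y\|_{L^4}\le3^{q/2}\|Y\|_{L^2}$. Combining this with $\|Y\|_{L^2}\le\|Y\|_{L^1}^{1/3}\|Y\|_{L^4}^{2/3}$ yields $\|Y\|_{L^2}\le3^q\,\mathbb EY$. By the Paley–Zygmund inequality,

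$$
\mathbb P\big(Y\ge\tfrac12\mathbb EY\big)\ge\tfrac14\,9^{-q},
$$

which proves the theorem. ∎
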